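\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\bar\partial}
\newcommand{\tw}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Optimal-Order Quantum Inverse Sumset Theorem\\ for Every Beam Splitter in Prime Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the quantum Ruzsa divergence detects stabilizer structure. For every prime local dimension $d\ge7$ and every discrete beam splitter, we prove that two $n$-qudit states, pure or mixed, at symmetrized quantum Ruzsa divergence $\epsilon$ are within divergence $O(R\epsilon)$ of a common stabilizer state. Here $R$ is an explicit arithmetic invariant of the beam splitter, and the implied constant is absolute. This proves the quantum polynomial Freiman--Ruzsa conjecture of Bu, Gu, and Jaffe. For every beam splitter, the factor $R$ is optimal up to an absolute constant, already for pure states of one qudit. It has order $\log d$ for the balanced beam splitter, but only order $\sqrt{\log d}$ for almost all beam splitters. Averaging over beam splitters removes the dependence on $d$. The main tool is a new entropy inequality for polynomial dilates, valid for both quantum states and classical random variables.
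\end{abstract}

\begin{IEEEkeywords}
Quantum convolution, quantum Ruzsa divergence, stabilizer states, magic, polynomial Freiman--Ruzsa conjecture
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nverse} sumset theorems deduce algebraic structure from slow growth under addition. In the entropic form initiated by Tao~\cite{Tao}, one assumes that the sum of two independent random variables has little more entropy than the summands. On $\Z_d^n$, the theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2} then places both variables near the uniform distribution on a subgroup. The Ruzsa distance increases by a factor $O(d^3)$, which does not depend on $n$. This is the polynomial Freiman--Ruzsa (PFR) theorem, conjectured by Marton.

Bu, Gu, and Jaffe developed a quantum counterpart of this theory~\cite{BGJ1,BGJ2}. Addition is replaced by the convolution $\boxtimes_{s,t}$ of a discrete beam splitter, and subgroups are replaced by stabilizer states. They defined the symmetrized quantum Ruzsa divergence $d_{Rz}$ and two measures of magic: the quantum Ruzsa divergence of magic, which requires an optimization, and the quantum-doubling constant, which does not. Their inverse theorem depends on the magic gap of the state. They conjectured a quantum PFR theorem~\cite[\S IV-A]{BGJ2}: pure states with $d_{Rz}(\psi_1,\psi_2)\le\epsilon$ are both within $c\epsilon$ of one pure stabilizer state, with $c$ independent of $n$.

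Goodarzi~\cite{Goo} has since settled the direct inequalities conjectured in~\cite{BGJ2}, namely convolutional strong subadditivity and the triangle inequality. On the inverse side, the classical PFR theorem yields polynomial bounds on the stabilizer fidelity of pure qubit states~\cite{AD,BvDH,MT}; see the survey~\cite{Survey}. Those results give an overlap with one stabilizer state, and such an overlap does not bound the von Neumann entropies in the conjecture.

In this work, we prove the conjecture for all states and find the order of its best constant. That constant turns out to depend on the arithmetic of the beam splitter.

\subsubsection*{Summary of main results}

Let $d\ge7$ be prime; these are the primes for which beam splitters exist. Let $\lambda=t/s\in\Z_d$. Define $R_d(\lambda)$ as the least $r\ge1$ for which the integer polynomials of degree at most $r$, with coefficients at most $2^r$ in absolute value, take more than $\sqrt d$ values at $\lambda$. Let $\Delta(\rho,\sigma)$ be the minimum of $d_{Rz}(\rho,\phi)+d_{Rz}(\sigma,\phi)$ over minimal stabilizer-projection states $\phi$. Our main result, proved in \S\ref{sec:main}, is
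\begin{equation}\label{eq:main}
d_{Rz}(\rho,\sigma)\le\Delta(\rho,\sigma)\le C\,R_d(\lambda)\,d_{Rz}(\rho,\sigma)
\end{equation}
for all $n$ and all $n$-qudit states, with $C$ absolute (Theorem~\ref{thm:main}). For each beam splitter, a pure one-qudit state attains the upper bound up to an absolute factor (Theorem~\ref{thm:sharp}).

The best constant therefore has order $\log d$ when $s=t$. It has order $\sqrt{\log d}$ for all but $d^{1/2+o(1)}$ beam splitters, and no beam splitter does better. If $d_{Rz}$ is averaged over all beam splitters, the factor $R_d(\lambda)$ can be dropped (Corollary~\ref{cor:avg}). The absolute constants are very large, and we do not optimize them.

In \S\ref{sec:poly}, we prove the inequality responsible for the square root. Write $\ell(\xi)$ for the entropy gained by adding an independent copy dilated by $\xi$. For nonzero $\lambda$ and a nonzero integer polynomial $P$, we show that
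\[
\ell(P(\lambda))=O\big(1+\deg P+\log\|P\|_\infty\big)\,\ell(\lambda).
\]
The binary expansions used for sums of dilates~\cite{Bukh,GGMT2} give the \emph{product} of the degree and the logarithmic height, where we obtain their sum. The scale $\sqrt{\log}$ is familiar from sums of transcendental dilates~\cite{KL,CL}. A related inverse theorem over function fields is due to Bloom~\cite{Bloom}.

In \S\ref{sec:classical}, we prove the classical input. Quoting~\cite{GGMT2} would cost a factor $d^3$, so we prove a version for random dilates with an absolute constant. We also obtain a classical counterpart of \eqref{eq:main}.

\section{Preliminary}

Throughout, $d$ is prime and $\F=\Z_d$. Logarithms are natural unless a base is shown. The constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

\subsection{Quantum convolution and quantum Ruzsa divergence}

For odd $d$, let $V=\F^{2n}$ be the phase space, $[\cdot,\cdot]$ its symplectic form, and $\omega=e^{2\pi i/d}$. The Weyl operators satisfy $w(x)^\dagger w(y)=\omega^{-[x,y]/2}w(y-x)$. The characteristic function of a state is $\Xi_\rho(x)=\Tr[\rho w(-x)]$.

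A state $\phi$ is a \emph{minimal stabilizer-projection state} (MSPS) if $|\Xi_\phi|$ is the indicator function of an isotropic subspace $N\le V$. Every isotropic subspace occurs in this way. The pure stabilizer states are the MSPSs with $\dim N=n$, and STAB is their convex hull.

\begin{Def}[\bf Convolution and divergence \cite{BGJ1,BGJ2}]
A beam splitter is a pair $s,t\in\F^\times$ with $s^2+t^2=1$. Its ratio is $\lambda=t/s$. The convolution $\rho\boxtimes\sigma$ is the state with characteristic function $\Xi_\rho(sx)\Xi_\sigma(tx)$. With $S$ the von Neumann entropy, set
\[
D_{Rz}(\rho\|\sigma)=S(\rho\boxtimes\sigma)-S(\rho),\qquad
d_{Rz}(\rho,\sigma)=\tfrac12\big[D_{Rz}(\rho\|\sigma)+D_{Rz}(\sigma\|\rho)\big].
\]
The two magic measures are $M_{Rz}(\rho)=\min_{\sigma\in\mathrm{STAB}}D_{Rz}(\rho\|\sigma)$ and $\delta_q[\rho]=\exp D_{Rz}(\rho\|\rho)$.
\end{Def}

The conic $s^2+t^2=1$ has $d\pm1$ points, four of which have $st=0$. Each ratio comes from exactly two beam splitters, so there are at least $(d-5)/2$ ratios. We write
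\[
\Delta(\rho,\sigma)=\min_{\phi\in\mathrm{MSPS}}\big[d_{Rz}(\rho,\phi)+d_{Rz}(\sigma,\phi)\big].
\]
By Lemma~\ref{lem:Phi} below, $\Delta$ does not depend on the beam splitter.

\subsection{The arithmetic radius}

\begin{Def}[\bf Arithmetic radius]
For $\lambda\in\F^\times$ and $r\ge1$, let
\[
\mathcal A_r(\lambda)=\Big\{\sum_{i=0}^r a_i\lambda^i: a_i\in\Z,\ |a_i|\le2^r\Big\}\subseteq\F .
\]
The arithmetic radius $R_d(\lambda)$ is the least integer $r\ge1$ with $|\mathcal A_r(\lambda)|>\sqrt d$.
\end{Def}

\begin{prop}\label{prop:R}
Let $r_0=\sqrt{\frac12\log_2d}$.

(1) For every $\lambda\in\F^\times$, we have $r_0-2\le R_d(\lambda)\le\log_2d$.

(2) As $d\to\infty$, all but at most $d^{1/2+o(1)}$ values of $\lambda$ satisfy $R_d(\lambda)\le\lceil r_0\rceil$.

(3) As $d\to\infty$, we have $R_d(1)\ge(\frac12-o(1))\log_2d$.
\end{prop}

\begin{proof}
(1) This follows from $\min(d,2^{r+1})\le|\mathcal A_r(\lambda)|\le2^{(r+2)^2}$.

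(2) Let $r=\lceil r_0\rceil$. If distinct coefficient vectors give distinct values, then $|\mathcal A_r(\lambda)|>2^{r^2}\ge\sqrt d$. Otherwise $\lambda$ is a root of the difference of two of the polynomials. This difference is nonzero modulo $d$ once $2^{r+1}<d$. The number of such roots is at most $r(2^{r+2}+1)^{r+1}=d^{1/2+o(1)}$.

(3) Use $|\mathcal A_r(1)|\le(r+1)2^{r+1}+1$.
\end{proof}

\subsection{Entropy of linear forms}

We need to add, dilate, and condition quantum states without the constraint $s^2+t^2=1$. We therefore work with a larger class of objects. For the definitions and the first two lemmas, $V$ may be any finite-dimensional vector space over $\F$.

\begin{Def}[\bf System]
A system $A=(\Omega,u)$ is a density matrix $\Omega$ on a finite-dimensional Hilbert space, together with a projective unitary representation $u$ of $V$ on that space. For a subspace $M\le V$, set
\[
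\tw_M\Omega=\E_{x\in M}\,u(x)\Omega u(x)^\dagger,\qquad
e_A(M)=S(\tw_M\Omega)-S(\Omega),\qquad h(A)=e_A(V).
\]
\end{Def}

The quantity $e_A$ is the relative entropy of frameness~\cite{GMS}. The next lemma is strong subadditivity for commuting conditional expectations; compare~\cite{Petz}.

\begin{lem}\label{lem:sub}
If $M\le M'$, then $0\le e_A(M')-e_A(M)\le\log|M'/M|$. For all subspaces $M,M'$,
\[
e_A(M\cap M')+e_A(M+M')\le e_A(M)+e_A(M').
\]
\end{lem}

\begin{proof}
Phases cancel under conjugation, so $\tw_M\tw_{M'}=\tw_{M+M'}$. Suppose that $M\le M'$. Then $\tw_{M'}\Omega$ is a uniform mixture of $|M'/M|$ unitary conjugates of $\tw_M\Omega$, which gives the first claim. Since this mixture is $M'$-invariant, $e_A(M')-e_A(M)$ equals the relative entropy $D(\tw_M\Omega\|\tw_{M'}\Omega)$. For general $M,M'$, data processing under $\tw_{M'}$ gives
$D(\tw_{M'}\Omega\|\tw_{M+M'}\Omega)\le D(\tw_{M\cap M'}\Omega\|\tw_M\Omega)$. This is the second claim.
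\end{proof}

Given systems $A_i=(\Omega_i,u_i)$ for $i\le k$, the group $V^k$ acts on $\bigotimes_i\Omega_i$. The \emph{linear form} $\sum_ic_iA_i$ is the system with this state and the action $x\mapsto\bigotimes_iu_i(c_ix)$. Different letters, and primed copies of a letter, denote different tensor factors.

If the coefficient vectors of a list $\mathbf L$ of forms span $E\le\F^k$, let $h(\mathbf L)$ be the value of $e$ on $E\otimes V\le V^k$. Put $h(L|\mathbf L)=h(L,\mathbf L)-h(\mathbf L)$. By Lemma~\ref{lem:sub}, $h$ is a monotone submodular function of the span. It is additive over lists that involve disjoint sets of factors. We may thus use the chain rule, subadditivity, and the fact that conditioning reduces $h$.

Conditioning also produces a system. We define $(A\,|\,A+B)$ to have the state $\tw_V\Omega_{A+B}$, twirled by the action of $A+B$, and the action $u_A\otimes I$. The entropy of a form in such systems is the corresponding conditional entropy of forms in the original factors.

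Finally, set
\[
\nabla(A\|B)=h(A+B)-h(A),\qquad
\partial(A,B)=\tfrac12\big[\nabla(A\|B)+\nabla(B\|A)\big],\qquad
\ell_A(\xi)=\nabla(A\|\xi A').
\]
The usual proofs of the Ruzsa calculus~\cite{Tao,GMT,GGMT1} carry over to systems.

\begin{lem}[\bf Ruzsa calculus]\label{lem:calc}
The following hold for all systems.

(1) $0\le\nabla(A+B\|T)\le\nabla(A\|T)$ and $\nabla(A\|B+T)\le\nabla(A\|B)+\nabla(A\|T)$. Both $\nabla$ and $\partial$ satisfy the triangle inequality.

(2) If the forms $L_1,L_2$ do not involve $T$, then
\begin{equation}\label{eq:dep}
h(L_1+L_2)+h(T)\le h(L_1-T)+h(L_2+T).
\end{equation}
The forms $L_1,L_2$ may share factors.

(3) The function $\ell=\ell_A$ satisfies $\ell(0)=0$ and
\[
\ell(ab)\le\ell(a)+\ell(b),\qquad \ell(a+b)\le\ell(a)+\ell(b)+\ell(-1).
\]
For $a\ne0$, it also satisfies $\ell(1/a)=\ell(a)$ and $\ell(\pm1)\le2\ell(a)$.

(4) {\bf Fibring:} $\ell_{A+B}(\xi)+\ell_{(A|A+B)}(\xi)\le\ell_A(\xi)+\ell_B(\xi)$.
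\end{lem}

\begin{proof}
(1) Positivity follows from $h(A)+h(B)=h(A+B,B)\le h(A+B)+h(B)$. Submodularity for the lists $(A+B,T)$ and $(A+T,B)$ gives
\[
h(A+B+T)+h(A)\le h(A+B)+h(A+T),
\]
which is each of the two upper bounds. Moreover,
$\nabla(A\|T)\le\nabla(A\|B)+\nabla(A+B\|T)\le\nabla(A\|B)+\nabla(B\|T)$.

(2) Apply submodularity to $(L_1-T,L_2+T)$ and the list of all factors other than $T$. Both spans contain $L_1+L_2$, and their sum contains $T$.

(3) The product rule is the triangle inequality through $aA$. The rule for inverses holds because $h$ depends only on the span. The sum rule follows from (1) and \eqref{eq:dep} with $L_1=A+aA'$, $L_2=bA'$, $T=A''$. Next, $\ell(1)\le\ell(a)+\ell(1/a)$. For $\ell(-1)$, take $L_1=A$, $L_2=-A'$, $T=-aA''$.

(4) Put $\Sigma=A+B$. Then
\[
h(A+\xi A')+h(B+\xi B')=h(\Sigma+\xi\Sigma')+h(A+\xi A'\,|\,\Sigma+\xi\Sigma')
\ge h(\Sigma+\xi\Sigma')+h(A+\xi A'\,|\,\Sigma,\Sigma').
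\]
Subtract $h(A)+h(B)=h(\Sigma)+h(A|\Sigma)$.
\end{proof}

If $\Omega=|a\rangle\langle a|$ is pure, the \emph{kernel} of the system is the Gram matrix $k(x,y)=\langle a|u(x)^\dagger u(y)|a\rangle$. The matrices $k/|V|$ and $\tw_V\Omega$ have the same nonzero spectrum, so $k$ determines $h$. The kernel of $\sum_ic_iA_i$ is $\prod_ik_i(c_ix,c_iy)$.

We identify a quantum state $\rho$ with the system formed by a purification and the action $w(x)\otimes I$. Its kernel is $\omega^{-[x,y]/2}\Xi_\rho(x-y)$. The full twirl depolarizes the $n$ qudits, and $s\rho+t\sigma$ has the same kernel as $\rho\boxtimes\sigma$. Hence
\begin{equation}\label{eq:dict}
h(\rho)=S(\rho)+n\log d,\qquad D_{Rz}(\rho\|\sigma)=\nabla(\rho\|\lambda\sigma).
\end{equation}
This kernel description of convolution is due to Goodarzi~\cite{Goo}. From now on, sums and scalar multiples of states always mean linear forms in systems.

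We identify a $V$-valued random variable $X$ of law $p$ with the vector $\sum_z\sqrt{p(z)}|z\rangle$ and the action $u(x)|z\rangle=\omega^{x\cdot z}|z\rangle$. Its kernel is $\E\,\omega^{(y-x)\cdot X}$. Thus $h$ of a form in such systems is the Shannon entropy $H$ of the same form in independent random variables.

\section{Entropy Inequality for Polynomial Dilates}\label{sec:poly}

In general, a sum of $j$ copies of a system can gain entropy linearly in $j$. We first pass to a nearby system whose gain up to a prescribed scale is only logarithmic in that scale. Penalized minimization comes from~\cite{GGMT1}, and its use for controlling iterated sums follows an idea of Raghavan~\cite{Rag}. We minimize $\ell(\lambda)$ itself, so that the new system remains almost invariant under $\lambda$.

\begin{lem}[\bf Regularization]\label{lem:reg}
Let $\lambda\ne0$ and $K>0$, let $m\ge1$ be an integer, and suppose that $\ell_A(\lambda)\le K$. There is a system $Y$ with
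\[
\ell_Y(\lambda)\le3K,\qquad\partial(A,Y)\le3mK,\qquad
h(Y^{(j)})-h(Y)\le14mK\quad(1\le j\le2^m),
\]
where $Y^{(j)}$ is the sum of $j$ copies of $Y$.
\end{lem}

\begin{proof}
Let $\tau(Y)=\ell_Y(\lambda)+\partial(A,Y)/m\ge0$. Since $\ell_A(1)\le2K$, we have $\tau(A)\le3K$. Choose $Y$ with $\tau(Y)\le3K$ and $\tau(Y)\le\inf\tau+2^{-m}K$, where the infimum is over all systems. The first two bounds follow.

Put $G(j)=h(Y^{(j)})-h(Y)$, which is nondecreasing, and $B_j=(Y\,|\,Y+Y^{(j)})$. We have
\[
h(B_j)=h(Y)-G(j+1)+G(j),\qquad h(A+B_j)\le h(A+Y).
\]
Therefore $\partial(A,B_j)\le\partial(A,Y)+\frac12[G(j+1)-G(j)]$. Fibring and the choice of $Y$ give
\[
\ell_{Y^{(j+1)}}(\lambda)-\ell_{Y^{(j)}}(\lambda)\le\ell_Y(\lambda)-\ell_{B_j}(\lambda)
\le\frac{G(j+1)-G(j)}{2m}+2^{-m}K.
\]
Summing, we get $\ell_{Y^{(j)}}(\lambda)\le4K+G(j)/(2m)$ for $j\le2^m$. By Lemma~\ref{lem:calc}(3),
\[
G(2j)-G(j)=\ell_{Y^{(j)}}(1)\le8K+G(j)/m.
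\]
Since $G(1)=0$, we conclude that $G(2^m)\le8mK[(1+1/m)^m-1]\le14mK$.
\end{proof}

\begin{thm}[\bf Polynomial dilates]\label{thm:poly}
For every system $A$, every $\lambda\in\F^\times$, and every integer $r\ge1$,
\[
\ell_A(\xi)\le500\,r\,\ell_A(\lambda)\qquad\text{for all }\xi\in\mathcal A_r(\lambda).
\]
\end{thm}

\begin{proof}
Fix $K>\ell_A(\lambda)$. Let $\nu=2^{2r+1}$ and $m=4r+3$, so that $2^m=2\nu^2$. Take $Y$ from Lemma~\ref{lem:reg}. We first treat $P(z)=\sum_{i=0}^ra_iz^i$ with $0\le a_i\le2^r$.

\emph{Step 1: A long sum absorbs the coefficients.} Let $T=Y^{(\nu)}$, $Z=Y^{(\nu^2)}$, and $\delta=14mK/\nu$. The sequences $\nabla(Y^{(j)}\|Y)$ and $\nabla(Y^{(j\nu)}\|T)$ are nonincreasing in $j$. Their sums over $1\le j\le\nu$ telescope, and each is at most $14mK$. Hence
\[
\nabla(T\|Y)\le\delta,\qquad\nabla(Z\|T)\le\delta.
\]
Apply \eqref{eq:dep} with $L_1=Z-aY$, $L_2=-Y$, and $-T$ in place of $T$. Together with Lemma~\ref{lem:calc}(1), this gives
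\[
\nabla(Z\|-(a+1)Y)\le\nabla(Z\|-aY)+\nabla(Z\|T)+\nabla(T\|Y).
\]
Thus $\nabla(Z\|-aY)\le2a\delta$ for every integer $a\ge0$. Let $Y',Y_0,\dots,Y_r$ be copies of $Y$. Since $2(r+1)2^r\le\nu$,
\begin{equation}\label{eq:row}
h\Big(Y'-\sum_ia_iY_i\Big)\le h\Big(Z-\sum_ia_iY_i\Big)\le h(Z)+\nu\delta\le h(Y)+28mK.
\end{equation}

\emph{Step 2: Substitution of $\lambda$.} Consider the two lists
\[
\Big(Y_1-\lambda Y_0,\ \dots,\ Y_r-\lambda Y_{r-1},\ Y'-\sum_ia_iY_i\Big)
\qquad\text{and}\qquad(Y_0,Y').
\]
Both spans contain $Y'-P(\lambda)Y_0$, and their sum contains all $r+2$ factors. Submodularity and \eqref{eq:row} give
\[
h(Y'-P(\lambda)Y_0)+(r+2)h(Y)\le r\big[h(Y)+\ell_Y(-\lambda)\big]+3h(Y)+28mK.
\]
Since $\ell_Y(-\lambda)\le3\ell_Y(\lambda)\le9K$, we obtain $\ell_Y(-P(\lambda))\le(9r+28m)K$.

\emph{Step 3: Return to $A$.} The triangle inequality gives $\ell_A(\xi)\le\ell_Y(\xi)+2\partial(A,Y)$ for every $\xi$. Hence
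\[
\ell_A(-P(\lambda))\le(9r+34m)K=(145r+102)K.
\]
Every $\xi\in\mathcal A_r(\lambda)$ is a difference of two such values $P(\lambda)$. By Lemma~\ref{lem:calc}(3), $\ell_A(\xi)\le(290r+208)K\le500rK$. Now let $K$ decrease to $\ell_A(\lambda)$.
\end{proof}

To pass from a large set of dilates to all of them, we use the ratio-set argument of sum-product theory~\cite{BKT,GK}.

\begin{lem}\label{lem:square}
If $\Theta\subseteq\F$ has at least two elements and $\ell_A\le\kappa$ on $\Theta$, then
\[
\max_{\xi\in\F}\ell_A(\xi)\le24\Big(\frac{\log d}{\log|\Theta|}\Big)^3\kappa.
\]
\end{lem}

\begin{proof}
We use Lemma~\ref{lem:calc}(3), starting with $\ell_A(\pm1)\le2\kappa$. Suppose that $\ell_A\le\kappa'$ on a set $\Theta'$ with at least two elements. Then $\ell_A\le4\kappa'+8\kappa$ on
\[
\mathcal Q=\{(a-a')/(b-b'):a,a',b,b'\in\Theta',\ b\ne b'\}.
\]
If $\mathcal Q\ne\F$, then, since $d$ is prime, there is $\xi\notin\mathcal Q$ with $\xi-1\in\mathcal Q$. In that case $\Theta'+\xi\Theta'$ has $|\Theta'|^2$ elements, and $\ell_A\le6\kappa'+14\kappa$ on it. In either case, the last bound holds on a set of at least $\min(d,|\Theta'|^2)$ elements.

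After $j$ steps starting from $\Theta$, the bound is at most $4\cdot6^j\kappa$. Take $j=\lceil\log_2(\log d/\log|\Theta|)\rceil$.
\end{proof}

\section{Classical Inverse Theorem for Random Dilates}\label{sec:classical}

In this section, all variables are classical, with values in a finite-dimensional space $V$ over $\F$. The symbol $\mu$ denotes an independent uniform element of $\F^\times$. Define
\[
\bp(X,Y)=\E_\mu\,\partial(X,\mu Y).
\]
This quantity depends only on the two laws. It is symmetric, invariant under translations, and at least $\frac12|H(X)-H(Y)|$. Averaging the triangle inequality for $X,\mu Y,\mu\mu'Z$ shows that $\bp$ satisfies the triangle inequality.

We need the path form of the entropic Balog--Szemer\'edi--Gowers lemma~\cite{Tao}. The variables it produces do not depend on $\mu$, so it can be averaged.

\begin{lem}\label{lem:bsg}
Let $A,B$ be jointly distributed. With $(a,b)$ drawn from their joint law,
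\[
\E_{a,b}\,\bp\big((A|B=b),(B|A=a)\big)\le3\Big[\E_\mu H(A+\mu B)-\frac{H(A)+H(B)}2\Big]+4I(A:B).
\]
\end{lem}

\begin{proof}
Write $I=I(A:B)$. Given $(A,B)=(a,b)$, draw $A_1\sim(A|B=b)$ and $B_1\sim(B|A=a)$ independently. Then $(A_1,B)$ and $(A,B_1)$ have the law of $(A,B)$, and
\[
H(A,B,A_1,B_1)=2H(A)+2H(B)-3I.
\]
Fix $\mu$. Each of the tuples $(A_1+\mu B,\,A+\mu B,\,A+\mu B_1)$ and $(A_1,B_1)$ determines $A_1+\mu B_1$. Together they determine all four variables. By submodularity,
\[
H(A_1+\mu B_1|A,B)\le H(A_1+\mu B_1)\le3H(A+\mu B)-H(A)-H(B)+3I.
\]
Subtract $\frac12[H(A|B)+H(B|A)]=\frac12[H(A)+H(B)]-I$, and average over $\mu$.
\end{proof}

The next proof follows the scheme of minimization and fibring in~\cite{GGMT1,GGMT2}. The array in~\cite{GGMT2} grows with $d$. Random dilation lets us finish with a cube of fixed size.

\begin{thm}\label{thm:classical}
For every $V$-valued random variable $X^0$, there is a subspace $W\le V$ whose uniform distribution $U_W$ satisfies
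\[
\partial(X^0,U_W)\le C\,\E_\mu\ell_{X^0}(\mu).
\]
\end{thm}

\begin{proof}
\emph{Step 1: Minimization.} Let $\eta\in(0,1)$ be a small absolute constant, chosen at the end. By compactness, some pair of laws $(X,Y)$ minimizes
\[
\bp(X,Y)+\eta\bp(X,X^0)+\eta\bp(Y,X^0).
\]
Put $k=\bp(X,Y)$. Minimality and the triangle inequality give, for all laws $A,B$,
\begin{equation}\label{eq:min}
\bp(A,B)\ge k-\eta\big[\bp(A,X)+\bp(B,X)+k\big].
\end{equation}

It suffices to prove $k=0$. In that case $\bp(X,X)=0$, so $H(X+\mu X')=H(X)$ for every $\mu$. By strict concavity of entropy, the law of $X$ is invariant under translation by $\mu(a-a')$ for all $a,a'$ in its support. Thus $X$ is uniform on a coset of a subspace $W$. Comparison with the pair $(X^0,X^0)$ gives $\eta\,\partial(X^0,U_W)\le3\bp(X^0,X^0)$, which is the theorem.

\emph{Step 2: A randomly dilated cube.} Let $J=128$ and $\nu=2^J$. For $v\in\{0,1\}^J$, let $\tilde X_v$ be a copy of $X$ if $v$ has even weight, and a copy of $Y$ otherwise. Let $c_v$ be uniform on $\F^\times$, and take all these variables independent. Put
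\[
X_v=c_v\tilde X_v,\qquad T=\sum_vX_v.
\]
All entropies below are conditioned on all random scalars.

For $1\le i\le J$, let $h_i$ be the entropy of the sum over an $i$-dimensional subcube. It does not depend on the subcube, because half of its vertices are even. Put $h_0=\frac12[H(X)+H(Y)]$ and $k_i=h_{i+1}-h_i$, so that $k_0=k$.

Every linear form $L$ in the $X_v$, with coefficients independent of the $c_v$ and $\tilde X_v$, satisfies
\begin{equation}\label{eq:ceiling}
H(L)\le H(T)=h_J.
\end{equation}
Indeed, a nonzero coefficient can be absorbed into $c_v$, and inserting a missing summand cannot lower the entropy. For a further copy $X'$ of $X$, the same argument and Lemma~\ref{lem:calc}(1) give
\[
H(L+\mu X')\le H(T+\mu X')\le H(X)+2\nu k=h_0+O(k).
\]
Here we used $\bp(X,X)\le2k$ and $|H(X)-H(Y)|\le2k$. In particular, $h_J\le h_0+O(k)$.

Suppose that the list $(L,\mathbf L)$ is linearly independent. Complete it to a basis of forms. The chain rule and \eqref{eq:ceiling} give
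\[
H(L|\mathbf L)\ge\nu h_0-(\nu-1)h_J\ge h_0-O(k).
\]
Write $(L|\mathbf L)$ for the random law of $L$ given $\mathbf L$ and the scalars. The last two displays show that $\E\,\bp((L|\mathbf L),X)=O(k)$. By \eqref{eq:min}, any two such random laws satisfy
\begin{equation}\label{eq:floor}
\E\,\bp\big((L|\mathbf L),(L'|\mathbf L')\big)\ge k-O(\eta k).
\end{equation}

\emph{Step 3: Fibring is almost an equality.} Let $0\le i\le J-2$. Split an $(i+2)$-dimensional subcube along two directions, and let $B_{00},B_{01},B_{10},B_{11}$ be the four block sums. Let $\mathsf R_a=B_{a0}+B_{a1}$ and $\mathsf C_b=B_{0b}+B_{1b}$. Put
\[
\iota=I(\mathsf R_0,\mathsf R_1:\mathsf C_0,\mathsf C_1\,|\,\mathsf R_0+\mathsf R_1),\qquad
\varphi=\E\,\bp\big((B_{00}|\mathsf R_0),(B_{10}|\mathsf R_1)\big).
\]
The dilation in $\bp$ can be absorbed into the scalars of the second row. Hence
\[
\E\,\bp(\mathsf R_0,\mathsf R_1)=k_{i+1},\qquad
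\varphi=H(\mathsf C_0|\mathsf R_0,\mathsf R_1)-(2h_i-h_{i+1}).
\]
Also $\iota=2h_{i+1}-h_{i+2}-H(\mathsf C_0|\mathsf R_0,\mathsf R_1)$. Adding gives
\[
k_{i+1}+\varphi+\iota=2k_i.
\]
By \eqref{eq:floor}, both $k_{i+1}$ and $\varphi$ are at least $k-O(\eta k)$. Since $\iota\ge0$ and $J$ is fixed, induction on $i$ yields
\begin{equation}\label{eq:tight}
k_i\le k+O(\eta k)\quad(i\le J-1),\qquad \iota=O(\eta k)\quad\text{for every splitting.}
\end{equation}

\emph{Step 4: Disjoint directions are almost independent.} For $\alpha\subseteq\{1,\dots,J\}$, let $\Sigma_\alpha$ be the list of sums over the subcubes obtained by fixing the coordinates in $\alpha$. Thus $\Sigma_\emptyset=T$, and $\Sigma_\alpha$ determines $\Sigma_{\alpha'}$ when $\alpha'\subseteq\alpha$. For disjoint $\alpha,\beta,\gamma$, put
\[
\iota(\alpha,\beta|\gamma)=I(\Sigma_{\alpha\cup\gamma}:\Sigma_{\beta\cup\gamma}\,|\,\Sigma_\gamma).
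\]
If $|\alpha|=|\beta|=1$, this is a sum of $2^{|\gamma|}$ quantities from Step 3, because disjoint subcubes are independent. For a partition $\alpha=\alpha_1\cup\alpha_2$, the chain rule and data processing give
\[
\iota(\alpha,\beta|\gamma)\le\iota(\alpha_1,\beta|\gamma)+\iota(\alpha_2,\beta|\gamma\cup\alpha_1).
\]
By symmetry and induction, $\iota(\alpha,\beta|\gamma)=O(\eta k)$ in all cases.

\emph{Step 5: Too much growth.} For $1\le a\le J$, let $\mu_a$ be new independent uniform elements of $\F^\times$. Define
\[
Z_\alpha=\sum_{a\in\alpha}\mu_a\sum_{v:\,v_a=1}X_v.
\]
For $0\le j\le7$, let $t_j=H(Z_\alpha|T)$ with $|\alpha|=2^j$. By symmetry, it does not depend on $\alpha$. We have $t_0=2h_{J-1}-h_J$, and $t_7\le h_J$ by \eqref{eq:ceiling}. Therefore, by \eqref{eq:tight},
\begin{equation}\label{eq:room}
t_7-t_0\le2k_{J-1}\le2k+O(\eta k).
\end{equation}

For $j\le6$, take disjoint $\alpha,\beta$ of size $2^j$. The forms $T,Z_\alpha,Z_\beta$ are linearly independent, as their coefficients at vertices of weight $0$ and $1$ show. Step 4 gives $I(Z_\alpha:Z_\beta|T)=O(\eta k)$. Absorbing $\mu$ into the $\mu_a$ with $a\in\beta$ gives $H(Z_\alpha+\mu Z_\beta|T)=t_{j+1}$.

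Apply Lemma~\ref{lem:bsg} to $(Z_\alpha,Z_\beta)$, given $T$ and the scalars, and average. With \eqref{eq:floor}, we get
\[
k-O(\eta k)\le\E\,\bp\big((Z_\alpha|T,Z_\beta),(Z_\beta|T,Z_\alpha)\big)\le3(t_{j+1}-t_j)+O(\eta k).
\]
Summing over $0\le j\le6$ and using \eqref{eq:room} gives $7k\le6k+O(\eta k)$. For a small enough absolute $\eta$, this forces $k=0$.
\end{proof}

\begin{cor}[\bf Classical inverse theorem for one dilate]
For every prime $d$, every $\lambda\in\F^\times$, and every random variable $X$ on $\F^n$, some subspace $W$ satisfies
\[
\partial(X,U_W)\le C\,R_d(\lambda)\,\big[H(X+\lambda X')-H(X)\big].
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:poly} with $r=R_d(\lambda)$, then Lemma~\ref{lem:square} with $\Theta=\mathcal A_r(\lambda)$, and then Theorem~\ref{thm:classical}.
\end{proof}

\section{Quantum Inverse Sumset Theorem}\label{sec:main}

From now on, $d\ge7$ and $V=\F^{2n}$.

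\subsection{From subspaces to stabilizer states}

For a subspace $M\le V$, let $U^M$ be uniform on its annihilator for the dot product. The kernel of $U^M$ is $1_M(x-y)$, which is unchanged by nonzero dilations. For a state $\rho$, put $\Phi_\rho(M)=\partial(\rho,U^M)$.

\begin{lem}\label{lem:Phi}
For every state $\rho$ and subspace $M$,
\begin{equation}\label{eq:Phi}
\nabla(U^M\|\rho)=e_\rho(M),\qquad
\Phi_\rho(M)=e_\rho(M)+\tfrac12\log|V/M|-\tfrac12h(\rho).
\end{equation}
If $\phi$ is an MSPS with subspace $N$, then $d_{Rz}(\rho,\phi)=\Phi_\rho(N)$ for every beam splitter. Moreover, for every state $\sigma$,
\begin{equation}\label{eq:tri}
|\Phi_\rho(M)-\Phi_\sigma(M)|\le d_{Rz}(\rho,\sigma)\le\Phi_\rho(M)+\Phi_\sigma(M).
\end{equation}
\end{lem}

\begin{proof}
The kernel of $\rho+U^M$ is block diagonal along the cosets of $M$. Each block is unitarily equivalent to the kernel of $\rho$ restricted to $M$. Thus $h(\rho+U^M)=\log|V/M|+e_\rho(M)$, while $h(U^M)=\log|V/M|$. This proves \eqref{eq:Phi}.

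The orbit vectors of a purification of $\phi$ agree up to phases within each coset of $N$, and are orthogonal for different cosets. The same computation gives
\[
h(\rho+\lambda\phi)=h(\phi+\lambda\rho)=\log|V/N|+e_\rho(N),\qquad h(\phi)=\log|V/N|.
\]
The second claim now follows from \eqref{eq:dict}.

Finally, $d_{Rz}(\rho,\sigma)$ is the mean of $\partial(\rho,\lambda\sigma)$ and $\partial(\sigma,\lambda\rho)$. Each satisfies both bounds in \eqref{eq:tri}, by the triangle inequality and the dilation invariance of $U^M$.
\end{proof}

The second half of the next proof is an entropic version of the passage to an isotropic subspace in stabilizer testing~\cite{AD,BvDH,MT}.

\begin{prop}\label{prop:round}
For every state $\rho$, there is an isotropic subspace $N$ with $\Phi_\rho(N)\le C\max_\xi\ell_\rho(\xi)$.
\end{prop}

\begin{proof}
Let $\Lambda=\max_\xi\ell_\rho(\xi)$. Every element of $\F$ is a sum of two squares, so we can choose $a,b$ with $1+a^2+b^2=0$. In the kernel of $\rho+a\rho'+b\rho''$, the symplectic phases cancel. This kernel is therefore a positive definite function of $x-y$, equal to $1$ at $0$. By Fourier inversion, it is the kernel of a classical random variable $X$.

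By Lemma~\ref{lem:calc}(1),
\[
\nabla(\rho\|X)\le3\Lambda,\qquad\nabla(X\|\rho)\le\Lambda,\qquad
\ell_X(\xi)\le\nabla(\rho\|\xi X)\le3\Lambda.
\]
Theorem~\ref{thm:classical} and the triangle inequality give a subspace $M$ with $\Phi_\rho(M)=O(\Lambda)$.

Write $M=M_0\oplus M_1$, where $M_0$ is the radical of the symplectic form on $M$, and $M_1$ is nondegenerate of dimension $2j$. The Weyl operators of $M_1$ generate a full matrix algebra of size $d^j$. Twirling over $M_1$ leaves the corresponding tensor factor maximally mixed and uncorrelated with the rest. Since we twirl a pure state,
\[
j\log d\le e_\rho(M_1)\le e_\rho(M)=\nabla(U^M\|\rho)\le2\Phi_\rho(M).
\]
Let $N$ be the sum of $M_0$ and a maximal isotropic subspace of $M_1$. It is isotropic and has codimension $j$ in $M$. By \eqref{eq:Phi} and monotonicity of $e_\rho$,
\[
\Phi_\rho(N)\le\Phi_\rho(M)+\tfrac j2\log d\le2\Phi_\rho(M).\qedhere
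\]
\end{proof}

\subsection{The inverse theorem and magic measures}

\begin{thm}[\bf Quantum inverse sumset theorem]\label{thm:main}
Let $d\ge7$ be prime, and fix a beam splitter with ratio $\lambda$. For all $n$ and all $n$-qudit states $\rho,\sigma$,
\[
d_{Rz}(\rho,\sigma)\le\Delta(\rho,\sigma)\le C\,R_d(\lambda)\,d_{Rz}(\rho,\sigma).
\]
If $\rho$ and $\sigma$ are pure, the same bounds hold with the minimum in $\Delta$ restricted to pure stabilizer states.
\end{thm}

\begin{proof}
The lower bound is \eqref{eq:tri}. Put $K=d_{Rz}(\rho,\sigma)$ and $R=R_d(\lambda)$. By \eqref{eq:dict},
\[
\ell_\rho(\lambda^2)\le\nabla(\rho\|\lambda\sigma)+\nabla(\lambda\sigma\|\lambda^2\rho)=2K.
\]
Theorem~\ref{thm:poly} gives $\ell_\rho\le1000RK$ on $\Theta=\mathcal A_R(\lambda^2)$. Separating even and odd powers shows that $\mathcal A_R(\lambda)\subseteq\Theta+\lambda\Theta$, so $|\Theta|>d^{1/4}$. By Lemma~\ref{lem:square}, $\max_\xi\ell_\rho(\xi)=O(RK)$.

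Proposition~\ref{prop:round} now gives an isotropic $N$ with $\Phi_\rho(N)=O(RK)$. By \eqref{eq:tri}, also $\Phi_\sigma(N)=O(RK)$. Any MSPS with subspace $N$ proves the upper bound.

For the last claim, extend $N$ to an isotropic subspace $N'$ of dimension $n$. For every pure state $\psi$, Lemma~\ref{lem:sub} and \eqref{eq:Phi} give
\[
\Phi_\psi(N')=e_\psi(N')\le e_\psi(N)+(n-\dim N)\log d\le2\Phi_\psi(N).\qedhere
\]
\end{proof}

The last claim of Theorem~\ref{thm:main} is the conjecture of~\cite{BGJ2}. It also makes the two magic measures of that paper equivalent on pure states, uniformly in $n$. For such states, $M_{Rz}$ is the least measurement entropy in a stabilizer basis~\cite{BGJ2}, which is studied for qubits in~\cite{Tar}.

\begin{cor}[\bf Quantum doubling quantifies magic]
For every beam splitter and every pure $n$-qudit state $\psi$,
\[
\tfrac12\log\delta_q[\psi]\le M_{Rz}(\psi)\le C\,R_d(\lambda)\log\delta_q[\psi].
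\]
The upper bound also holds for mixed states.
\end{cor}

\begin{proof}
By concavity of entropy, the minimum defining $M_{Rz}(\psi)$ is attained at a pure stabilizer state $\phi$. For it, $D_{Rz}(\psi\|\phi)=d_{Rz}(\psi,\phi)$ by the proof of Lemma~\ref{lem:Phi}. The lower bound follows from \eqref{eq:tri}. For the upper bound, use $D_{Rz}\le2d_{Rz}$ and Theorem~\ref{thm:main} with $\sigma=\rho$.
\end{proof}

For $s=t$, the lower bound already follows from~\cite{BGJ2,Goo}.

\begin{cor}[\bf Many beam splitters]\label{cor:avg}
Suppose that $d_{Rz}(\rho,\sigma)\le K$ for $m\ge1$ beam splitters with distinct ratios. Then
\[
\Delta(\rho,\sigma)\le C\Big(\frac{\log d}{\log(m+1)}\Big)^3K.
\]
In particular, the mean over all beam splitters satisfies
\[
\E_{s,t}\,d_{Rz}(\rho,\sigma)\le\Delta(\rho,\sigma)\le C\,\E_{s,t}\,d_{Rz}(\rho,\sigma),
\]
with $C$ independent of both $n$ and $d$.
\end{cor}

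\begin{proof}
Let $\lambda_1,\dots,\lambda_m$ be the ratios. Then
$\ell_\rho(\lambda_1\lambda_i)\le\nabla(\rho\|\lambda_1\sigma)+\nabla(\sigma\|\lambda_i\rho)\le4K$.
Apply Lemma~\ref{lem:square} to these $m$ products together with $0$, and then apply Proposition~\ref{prop:round} and \eqref{eq:tri}.

For the second claim, at least half of the ratios give at most twice the mean. Their number $m$ satisfies $m+1\ge\max(2,(d-1)/4)\ge d^{1/3}$. The lower bound is again \eqref{eq:tri}.
\end{proof}

\subsection{Optimality for every beam splitter}

Our extremal states are Gaussian superpositions over progressions of the type used by Konyagin and {\L}aba~\cite{KL}. For a lattice $\Gamma$ in a Euclidean space and a positive definite quadratic form $q$, the periodic Gaussian is
\[
f_{\Gamma,q}(x)=\sum_{v\in\Gamma}e^{-q(v+x)}\Big/\sum_{v\in\Gamma}e^{-q(v)}.
\]
Pairing $v$ with $-v$ gives $f_{\Gamma,q}\ge e^{-q}$, and Poisson summation gives $f_{\Gamma,q}\le1$. We use two results of Regev and Stephens-Davidowitz.

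\begin{lem}[\bf Periodic Gaussians \cite{RSD}]\label{lem:rsd}
The function $f=f_{\Gamma,q}$ satisfies $f(x+y)f(x-y)\ge f(x)^2f(y)^2$. If $q\le q'$ are positive definite forms, then $f_{\Gamma,q}\ge f_{\Gamma,q'}$ pointwise.
\end{lem}

Add to $q$ a multiple of the squared distance to a linear subspace $E$, and let the multiple tend to infinity. This shows that $f_{\Gamma,q}(x)\ge f_{\Gamma\cap E,q}(x)$ for $x\in E$; we call this \emph{restriction to $E$}. Restricting $\Gamma\oplus\Gamma$ to the diagonal gives $f_{\Gamma,q}^2\ge f_{\Gamma,2q}$.

\begin{thm}[\bf Optimality]\label{thm:sharp}
For every prime $d\ge7$ and every beam splitter with ratio $\lambda$, there is a pure one-qudit state $\psi$ with
\[
\Delta(\psi,\psi)\ge c\,R_d(\lambda)\,d_{Rz}(\psi,\psi)>0.
\]
\end{thm}

\begin{proof}
Write $R=R_d(\lambda)$ and $\mathcal A_r=\mathcal A_r(\lambda)$. For bounded $d$, the radius $R$ is bounded, and any pure nonstabilizer state works by Theorem~\ref{thm:main}. We may thus assume that $d$ is large. Then $R$ is large as well, by Proposition~\ref{prop:R}(1).

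\emph{Step 1: The states.} For an integer $L\ge0$ and $a\in\Z^{L+1}$, put
\[
a(\lambda)=\sum_{i=0}^La_i\lambda^i\in\F,\qquad
q_L(a)=\pi\sum_{i=0}^L4^{i-L}a_i^2,\qquad
\Gamma_L=\{a:a(\lambda)=0\}.
\]
Define $f_L:\F\to(0,1]$ by $f_L(a(\lambda))=f_{\Gamma_L,q_L}(a)$, and set
\[
F(L)=\log\sum_xf_L(x),\qquad g_L(y)=e^{-F(L)}\sum_xf_L(x)\omega^{xy}.
\]
Then $F(L)\ge0$ and $\sum_yg_L(y)=de^{-F(L)}$. The function $e^{-F(L)}f_L$ is the law of $a(\lambda)$ when $a$ has law proportional to $e^{-q_L(a)}$. By Poisson summation in each coordinate,
\[
g_L(y)=\prod_{i=0}^L\vartheta_{L-i}(\lambda^iy/d),
\]
where $\vartheta_j$ is the periodic Gaussian of $\Z$ for the form $\pi4^ju^2$.

These functions satisfy
\begin{equation}\label{eq:scale}
f_{L+1}(x)^2\ge f_L(x),\quad f_{L+1}(\lambda x)\ge f_L(x),\quad
g_L(y)^2\ge g_{L+1}(y),\quad g_L(\lambda y)\ge g_{L+1}(y).
\end{equation}
For the first inequality, restrict to $a_{L+1}=0$, where $q_{L+1}=q_L/4$, and use $f_{\Gamma,q}^2\ge f_{\Gamma,2q}\ge f_{\Gamma,4q}$. For the second, restrict to $a_0=0$. The last two follow from the product formula, $\vartheta_j^2\ge\vartheta_{j+1}$, and $\vartheta_j\le1$.

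In particular, $f_L$ and $F(L)$ are nondecreasing in $L$, and $g_L$ is nonincreasing. By Lemma~\ref{lem:rsd}, each of $f=f_L$ and $f=g_L$ also satisfies
\begin{equation}\label{eq:add}
f(x+x')\ge f(x)^2f(x')^2.
\end{equation}
For $L\ge1$, let $\psi_L$ be the pure state with amplitudes proportional to $f_L$.

\emph{Step 2: Small doubling.} Measuring $\psi_L$ in the computational and Fourier bases gives variables $Q$ and $\hat Q$, with laws proportional to $f_L^2$ and $g_L^2$. By Jensen's inequality and \eqref{eq:scale},
\begin{align*}
\E[-\log f_L(Q)]&\le\log\frac{\sum f_L}{\sum f_L^2}\le F(L)-F(L-1),\\
\E[-\log g_L(\hat Q)]&\le\log\frac{\sum g_L}{\sum g_L^2}\le F(L+1)-F(L).
\end{align*}
Entropy is at most cross entropy. Compare with the laws proportional to $f_{L+1}$ and $g_{L-1}$, and use \eqref{eq:scale} and \eqref{eq:add}. For independent copies, this gives
\begin{align*}
H(Q+\lambda Q')&\le F(L+1)+4[F(L)-F(L-1)],\\
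H(\hat Q+\lambda\hat Q')&\le\log d-F(L-1)+4[F(L+1)-F(L)].
\end{align*}
These two entropies are the values of $e_{\psi_L+\lambda\psi_L'}$ on the two coordinate axes of $V=\F^2$. By Lemma~\ref{lem:sub}, their sum is at least $h(\psi_L+\lambda\psi_L')=S(\psi_L\boxtimes\psi_L)+\log d$. Therefore
\begin{equation}\label{eq:small}
d_{Rz}(\psi_L,\psi_L)\le5[F(L+1)-F(L-1)].
\end{equation}

\emph{Step 3: The size of $F$.} Let $a$ have law proportional to $e^{-q_L(a)}$. Expanding $\vartheta_j(u)\ge e^{-\pi4^ju^2}$ at $u=0$ gives $\E a_i^2\le4^{L-i}/(2\pi)$. By Markov's inequality and a union bound, all $|a_i|\le2^L$ with probability at least $1-2/(3\pi)>3/4$. Every value of $a(\lambda)$ has probability at most $e^{-F(L)}$, so $e^{F(L)}\le\frac43|\mathcal A_L|$. Hence
\begin{equation}\label{eq:Fup}
F(L)\le\tfrac12\log d+\tfrac12\qquad(1\le L\le R-1).
\end{equation}

Next, let $L\ge2r+2$. Every element of $\mathcal A_r$ is $a(\lambda)$ for some $a$ with $q_L(a)\le\pi/12$. Thus $F(L)\ge\log|\mathcal A_r|-1$. Moreover,
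\[
\mathcal A_{2r}\subseteq\mathcal A_r+2^r\mathcal A_r+\lambda^r\mathcal A_r+2^r\lambda^r\mathcal A_r,
\]
so $|\mathcal A_{8r}|\le|\mathcal A_r|^{64}$. Taking $r=\lceil R/8\rceil$, for large $R$ we obtain
\begin{equation}\label{eq:Flow}
F(L)\ge\tfrac1{128}\log d-1\qquad(L\ge R/2).
\end{equation}

The sum of $F(L+1)-F(L-1)$ over $R/2+1\le L\le R-2$ is at most $2F(R-1)\le\log d+1$. By \eqref{eq:small}, some $L$ in this range gives a state $\psi=\psi_L$ with
\[
d_{Rz}(\psi,\psi)=O(\log d/R).
\]

\emph{Step 4: Large distance from every MSPS.} An isotropic subspace $N$ of $\F^2$ is zero or a line. For $N=0$, we have $\Phi_\psi(N)=\frac12\log d$. For a line, $\Phi_\psi(N)$ is the entropy of $\psi$ in the corresponding stabilizer basis.

In the computational basis, every probability is at most $1/\sum f_L^2\le e^{-F(L-1)}$. The vectors of every other stabilizer basis have all amplitudes of modulus $d^{-1/2}$. By \eqref{eq:Fup}, the probabilities in such a basis are at most
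\[
\frac{(\sum f_L)^2}{d\sum f_L^2}\le e^{1-F(L-1)}.
\]
By \eqref{eq:Flow}, we get $\Phi_\psi(N)\ge\frac1{128}\log d-2$ in all cases. Thus $\Delta(\psi,\psi)\ge c\log d$ for large $d$, which proves the first inequality. Positivity of $d_{Rz}(\psi,\psi)$ follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For every beam splitter in prime dimension, the quantum Ruzsa divergence controls the distance to a common stabilizer state uniformly in $n$. The best constant is, up to an absolute factor, the arithmetic radius of the beam splitter. In the worst case, a typical beam splitter is quadratically better than the balanced one.

We end with three questions.

(1) The cube in Theorem~\ref{thm:classical} makes our absolute constant very large. What is the best constant for the averaged divergence as $d\to\infty$?

(2) Can the exponent $3$ in Corollary~\ref{cor:avg} be lowered to $1$? How small can a fixed family of beam splitters be if it gives a constant independent of $d$?

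(3) Our proof gives no efficient way to find the stabilizer state. Can the methods behind the algorithmic PFR theorem~\cite{ADGG} find it from copies of $\rho$, with the same factor $R_d(\lambda)$?

\end{document}
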